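# The Delay of Adam's Implicit Bias on Separable Data: A Threshold at Dimension $\log\log n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** On linearly separable data, Adam maximizes the $\ell_\infty$-margin under both the logistic and the exponential loss. The known bounds on how long this takes grow like the sample size $n$ for the first loss and like $\log n$ for the second. We show that the true behavior for the logistic loss is decided by the dimension $d$. Keep the margin constant and measure time by the sum of the learning rates. Then Adam separates the data in time $O(\log n)$ in every fixed dimension, and in time $n^{o(1)}$ whenever $d=o(\log\log n)$. However, the constant in front of $\log n$ is at least doubly exponential in $d$, and $O(\log\log n)$ features suffice to keep Adam's margin negative for time $n^{1/2-\varepsilon}$. For polynomially decaying learning rates, we match the exponent $1/2$ by a dimension-free upper bound.

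## 1 Introduction

Adam (Kingma and Ba, 2015) and gradient descent select different classifiers on separable data. Gradient descent maximizes the $\ell_2$-margin (Soudry et al., 2018), while Zhang, Zou and Cao (2024) proved that Adam without its stability constant maximizes the $\ell_\infty$-margin. Their limiting margin is the same for the logistic and the exponential loss, and so is their rate in the number of iterations.

Their bounds for the two losses do differ in the sample size. Call the sum of the learning rates spent before the data are permanently separated the *delay*. Their analysis bounds the delay by a quantity of order $\log n$ for the exponential loss, but of order $n$ for the logistic loss, with polynomial dependence on $d$ in both cases. This suggests a question: *can the logistic loss really hold Adam back for a time polynomial in $n$, and how many features does that take?* The answer is summarized in the following informal theorem.

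**Theorem 1.1 (Simplified version of Theorems 4.4 and 4.5).** *Run Adam on the logistic loss with $\eta_t=(t+2)^{-a}$, $a\in(0,1]$. Over data sets with $\|x_i\|_1\le1$ and $\ell_\infty$-margin at least a small constant, the worst-case delay behaves as follows.*

| Dimension | Worst-case delay |
|---|---|
| $d$ fixed and large | $\Theta(\log n)$, with a constant at least $\exp(e^{cd})$ |
| $d=o(\log\log n)$ | $n^{o(1)}$ |
| $d\ge C_\varepsilon\log\log n$ | at least $n^{1/2-\varepsilon}$, for a margin depending only on $\varepsilon$ |
| any $d$ | $O(\sqrt n)$, up to a logarithm of the initial gradient |

Our contributions are the following.

- We determine the dimension at which a polynomial delay becomes possible: it is $\Theta(\log\log n)$. With $\eta_t=(t+2)^{-1/2}$, Adam needs $n^{1-2\varepsilon}$ iterations to fit our data under the logistic loss. It needs only $O(\log^2n)$ iterations to fit the same data under the exponential loss.
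- We prove that the delay is $O(\log n)$ in each fixed dimension. The proof rests on a geometric lemma: a bounded sequence has finite length if each point is separated from the convex hull of its successors by a fixed fraction of its step.
- We replace the factor $n$ in Adam's margin rate by $\sqrt n$, with no dependence on $d$. No smaller power of $n$ is possible.

**Notation.** We write $w[k]$ for the $k$-th entry of $w$, $\mathbf 1$ for the all-ones vector and $\mathbf 1_A$ for the indicator vector of a set $A$. We let $[n]=\{1,\dots,n\}$ and $S_t=\sum_{\tau<t}\eta_\tau$.

## 2 Additional Related Work

**Implicit bias of Adam and steepest descent.** Gunasekar et al. (2018) proved margin maximization for steepest descent in general norms. For sign descent on the cross-entropy loss, Fan et al. (2025) obtained the margin gap $O((n+\log t)/\sqrt t)$, and they extended the analysis of Adam to several classes. Li et al. (2026) removed the dimension from the corresponding rate for steepest descent with momentum, but their bound remains linear in $n$. Fan and Szepesvári (2026) quantified the effect of a small stability constant. Baek et al. (2025) studied per-sample Adam, and Gronich and Vardi (2026a,b) studied homogeneous models and other schedules.

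**The logistic loss and the sample size.** Telgarsky (2013) remarked that treating the logistic loss as asymptotically exponential gives unrepresentative bounds for boosting. For gradient descent with large loss-adaptive steps, Zhang, Wu, Lin and Bartlett (2025) showed that the averaged iterate separates the data after $O(\gamma_2^{-2})$ iterations under either loss, where $\gamma_2$ is the $\ell_2$-margin. On our hard data this is $O(\log\log n)$ iterations. Their lower bound for first-order methods is at most logarithmic in $n$. It uses a chain of examples with geometrically decreasing multiplicities, which is also our starting point.

**Length of descent curves.** Bounded Euclidean gradient curves of convex functions are self-contracted and have finite length (Manselli and Pucci, 1991; Daniilidis et al., 2015). Stepanov and Teplitskaya (2017) proved finite length for self-contracted curves in every finite-dimensional norm. Some relaxations of self-contractedness allow infinite length in $\mathbb R^3$ (Daniilidis et al., 2019). Adam's trajectory need not be self-contracted, so these theorems do not apply. Our Lemma 5.5 borrows their ideas of averaging over directions and of induction on dimension.

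## 3 Problem Settings

We use the setting of Zhang, Zou and Cao (2024). The data are $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\in[n]$, with $n\ge3$ and $d\ge2$. Writing $z_i=y_ix_i$, the objective is
$$\mathcal R(w)=\frac1n\sum_{i=1}^n\ell(\langle w,z_i\rangle).$$
Unless stated otherwise, $\ell(s)=\log(1+e^{-s})$ is the logistic loss. The exponential loss is $\ell(s)=e^{-s}$. With $g_t=\nabla\mathcal R(w_t)$ and $m_{-1}=v_{-1}=0$, Adam performs the entry-wise updates
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad w_{t+1}=w_t-\eta_tu_t,$$
where $u_t=m_t/\sqrt{v_t}$. We take $0\le\beta_1\le\beta_2<1$ with $\beta_2>0$, and set $\alpha=\sqrt{(1-\beta_1)/(1-\beta_2)}\ge1$.

Let $T$ be the least index such that $\min_i\langle w_t,z_i\rangle>0$ for all $t\ge T$. The **delay** is $\mathcal D=S_T$.

## 4 Main Results

We make three assumptions, all taken from Zhang, Zou and Cao (2024) up to normalization.

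**Assumption 4.1.** $\|x_i\|_1\le1$ for all $i$, and $\gamma:=\max_{\|w\|_\infty\le1}\min_i\langle w,z_i\rangle>0$.

**Assumption 4.2.** There is $\rho>0$ with $g_0[k]^2\ge\rho$ for all $k$.

Assumption 4.2 makes the updates well defined. We write $L_\rho=1+\log(1/\rho)$, and we let $w^*$ be a maximizer in the definition of $\gamma$.

**Assumption 4.3.** The rates $\eta_t\in(0,1]$ are non-increasing, $\eta_t\to0$ and $S_t\to\infty$.

A *power schedule* is $\eta_t=(t+2)^{-a}$ with $a\in(0,1]$. In the upper bounds, $C$ denotes constants depending only on $\beta_1,\beta_2$, the schedule, a lower bound on $\gamma$ and an upper bound on $\|w_0\|_\infty$. They never depend on $n$, $d$ or $\rho$.

**Theorem 4.4.** *Under Assumptions 4.1–4.3, the delay for the logistic loss satisfies:*

*(a) $\mathcal D\le K_d\log n$, where $K_d=\exp\exp\exp(Cd\log d)$.*

*(b) $\mathcal D\le\exp\big(C(\log n)^{1-1/d}\big)$.*

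*(c) $\mathcal D\le C\sqrt{nL_\rho}$ for a power schedule.*

*For the exponential loss, $\mathcal D\le C\log n$ in every dimension.*

The next theorem shows that an enormous constant in (a) is unavoidable.

**Theorem 4.5.** *For every $\varepsilon\in(0,1/2)$ there is $\gamma_\varepsilon>0$ with the following property. Fix $\beta_1,\beta_2$ and any schedule satisfying Assumption 4.3. There are $c>0$ and $n_0,d_0,t_0$ such that for all $n\ge n_0$ and $d\ge d_0$, some data set of size $n$ and dimension at most $d$ satisfies both of the following.*

- *Assumptions 4.1 and 4.2 hold with $\gamma\ge\gamma_\varepsilon$, $w_0=0$ and $\rho\ge c/d^2$.*
- *Adam on the logistic loss has $\min_i\langle w_t,z_i\rangle\le-\gamma_\varepsilon S_t/2$ for all $t\ge t_0$ with*
$$S_t\le\min\big\{n^{1/2-\varepsilon},\ \exp(e^{cd})\log n\big\}.$$

Since $\|w_t\|_\infty\le\alpha S_t$ by Lemma 5.1, the normalized margin stays below a negative constant throughout this period. Theorems 4.4(b) and 4.5 immediately give the threshold.

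**Corollary 4.6.** *Fix $\beta_1,\beta_2$, the schedule and $w_0=0$. If the margin is bounded below and $d=o(\log\log n)$, then $\mathcal D\le n^{o(1)}$. Conversely, for every $\varepsilon\in(0,1/2)$ there are data sets with margin at least $\gamma_\varepsilon$ and $d=O(\log\log n)$ on which $\mathcal D\ge n^{1/2-\varepsilon}$.*

The upper bounds also carry over to the margin rate.

**Corollary 4.7.** *Consider a power schedule, and let $\Phi$ be the smallest of the bounds (a)–(c) in Theorem 4.4. For every $t\ge1$ with $w_t\neq0$,*
$$\gamma-\min_{i\in[n]}\frac{\langle w_t,z_i\rangle}{\|w_t\|_\infty}\le C\,\frac{\Phi+L_\rho+\sum_{\tau<t}\eta_\tau^2}{S_t}.$$

For example, when $2/3<a<1$, the numerator of Zhang, Zou and Cao (2024) contains $nd^{2(1-a)/a}$. Ours is $O(\sqrt{nL_\rho}+L_\rho)$ in every dimension and $O(\log n+L_\rho)$ in fixed dimension.

## 5 Proof Sketch for Theorem 4.4

This section states the lemmas and derives the theorem from them. The lemmas are proved in Appendix A. Define
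$$q_i(t)=-\ell'(\langle w_t,z_i\rangle),\qquad \mathcal G_t=\frac1n\sum_iq_i(t),\qquad h_t[k]=\frac1n\sum_iq_i(t)\,|z_i[k]|,$$
and write $\mathcal R_t=\mathcal R(w_t)$. Then $\|g_t\|_1\ge\langle-g_t,w^*\rangle\ge\gamma\mathcal G_t$.

**Step 1. Adam follows the sign of the gradient unless the examples cancel.** The first lemma is a coordinate-wise form of the moment estimates of Zhang, Zou and Cao (2024) and Fan and Szepesvári (2026).

**Lemma 5.1.** *There is a sequence $\sigma_t\to0$, depending only on $\beta_1,\beta_2$ and the schedule, such that for either loss $\|u_t\|_\infty\le\alpha$ and*
$$|g_t[k]|\cdot\big|u_t[k]-\operatorname{sign}g_t[k]\big|\le\sigma_th_t[k],\qquad \mathcal R_{t+1}\le\mathcal R_t-\eta_t\big(\|g_t\|_1-\sigma_t\mathcal G_t\big).$$
*For a power schedule, $\sigma_t=O(\eta_t)$.*

Even when the examples cancel, the average speed of a coordinate is essentially at most one. This observation is due to Xie and Li (2024).

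**Lemma 5.2.** *For $1\le r\le t$ and all $k$,*
$$|w_t[k]-w_r[k]|\le S_t-S_r+C\eta_r\big(1+\log(1/v_{r-1}[k])\big).$$
*In particular, $\|w_t\|_\infty\le S_t+CL_\rho$.*

**Step 2. It suffices to make the loss small.** Fix a constant $t_*$ with $\sigma_t\le\gamma/2$ for all $t\ge t_*$. Then $\mathcal R_{t_*}\le C$, and
$$\mathcal R_{t+1}\le\mathcal R_t-\tfrac12\eta_t\|g_t\|_1\qquad(t\ge t_*).\tag{5.1}$$
We use the smoothed margin, as in Ji and Telgarsky (2021). Let $\psi(s)=\log(e^s-1)$.

**Lemma 5.3.** *For $t_*\le r\le t$,*
$$\min_i\langle w_t,z_i\rangle\ge-\psi(n\mathcal R_t)\ge-\psi(n\mathcal R_r)+\sum_{\tau=r}^{t-1}\eta_\tau(\gamma-\sigma_\tau).$$

In particular, all margins tend to infinity. Let $\bar T$ be the first $t\ge t_*$ with $\mathcal R_t\le1/(2n)$. Since $\psi(1/2)<0$, we have $\mathcal D\le S_{\bar T}$. We will prove (a)–(c) for $S_{\bar T}$.

**Step 3. The logarithm of the delay is controlled by a bounded path.** Let $w^\circ=\gamma^{-1}\log(4n)\,w^*$, so that $\mathcal R(w^\circ)\le1/(4n)$. Put
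$$X_t=S_t+1+\|w_0-w^\circ\|_\infty,\qquad p_t=\frac{w_t-w^\circ}{X_t},\qquad\omega_t=\frac{\eta_t}{X_t}.$$
Since $X_{t+1}=(1+\omega_t)X_t$ and $X_{t_*}\le C\log n$,
$$S_{\bar T}\le C\log n\cdot\exp\Big(\sum_{t_*\le t<\bar T}\omega_t\Big).\tag{5.2}$$

**Lemma 5.4.** *For all $t$, $\|p_t\|_\infty\le\alpha$ and $\|p_{t+1}-p_t\|_\infty\le2\alpha\omega_t$. For $t_*\le t\le t'<\bar T$,*
$$X_t\langle-g_t,\,p_{t'}-p_t\rangle\ge\mathcal R_t-\mathcal R_{t'},\qquad X_t\langle g_t,p_t\rangle\ge\mathcal R_t/2.$$

**Step 4. Such paths have finite length.** By Lemma 5.4, a hyperplane separates each $p_t$ from its successors. This hyperplane can be oblique to the step, so we need the following lemma.

**Lemma 5.5.** *Let $c\in(0,1]$. Suppose that points $p_0,\dots,p_N\in\mathbb R^d$, Euclidean unit vectors $\nu_0,\dots,\nu_{N-1}$ and numbers $\omega_t>0$ satisfy*
$$\|p_{t+1}-p_t\|_2\le\omega_t,\qquad\langle\nu_t,p_{t'}-p_t\rangle\ge c\,\omega_t\qquad(0\le t<t'\le N).$$
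*Then $\sum_{t<N}\omega_t\le c_d^{-1}\max_{s,t}\|p_s-p_t\|_2$, where $\log(1/c_d)\le(C_0d^2)^d\log(3/c)$ for an absolute constant $C_0$.*

**Step 5. Finalizing the proof.**

*Proof of Theorem 4.4.* For the exponential loss, $\mathcal G_t=\mathcal R_t$. So (5.1) gives $\mathcal R_t\le Ce^{-\gamma S_t/2}$, and $\mathcal D\le C\log n$. We turn to the logistic loss.

(a) Let $\nu_t=-g_t/\|g_t\|_2$. By Lemma 5.4 and (5.1), $\langle\nu_t,p_{t'}-p_t\rangle\ge\omega_t/2$ for $t_*\le t<t'<\bar T$. Apply Lemma 5.5 with $c=1/(4\alpha\sqrt d)$ to the points $p_t/(2\alpha\sqrt d)$, $t_*\le t<\bar T$. They have diameter at most one. Since $\omega_{\bar T-1}\le1$, the sum in (5.2) is at most $1+1/c_d$. This proves (a).

(b) Split $[t_*,\bar T)$ into epochs $I_j=\{t:2^{-j-1}<\mathcal R_t\le2^{-j}\}$, $j\in\mathbb Z$. At most $C\log n$ epochs are nonempty. For each of them, let $\Omega_j=\sum_{t\in I_j}\omega_t$.

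By (5.1), $\sum_{t\in I_j}\omega_tX_t\|g_t\|_1\le2^{1-j}$. Hence some $t(j)\in I_j$ has $X_{t(j)}\|g_{t(j)}\|_1\le2^{1-j}/\Omega_j$. Lemma 5.4 and Hölder's inequality give
$$\|p_{t(j)}-p_{t(j')}\|_\infty\ge\Omega_j/8\quad(j'\ge j+2),\qquad\alpha\ge\|p_{t(j)}\|_\infty\ge\Omega_j/8.$$

Fix the parity of $j$, and let $\Omega_{(i)}$ be the $i$-th largest $\Omega_j$ of that parity. The $i$ largest epochs give $i$ disjoint open cubes of side $\Omega_{(i)}/8$ inside a cube of side $3\alpha$. Comparing volumes gives $\Omega_{(i)}\le24\alpha\,i^{-1/d}$. Summing over $i$ and both parities,
$$\sum_{t_*\le t<\bar T}\omega_t\le48\alpha\sum_{i\le C\log n}i^{-1/d}\le96\alpha\,(C\log n)^{1-1/d}.$$
Substitute this into (5.2). The prefactor is absorbed because $d\ge2$.

(c) We compare with a reference solution, as is customary for boosting (Mukherjee et al., 2013). By Lemma 5.2, we can choose $Y_t=S_t+CL_\rho\ge\max\{3,\|w_t\|_\infty\}$. The vector $2\gamma^{-1}\log(Y_t)\,w^*$ has loss at most $Y_t^{-2}$, so convexity gives
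$$\|g_t\|_1\ge\frac{\mathcal R_t-Y_t^{-2}}{Y_t+2\gamma^{-1}\log Y_t}.$$
Put $\chi_t=\gamma^{-1}(\sigma_t+2Y_t^{-1}\log Y_t)$. For $t\ge t_*$, Lemma 5.1 yields
$$\mathcal R_{t+1}\le\mathcal R_t-\eta_t(1-\sigma_t/\gamma)\|g_t\|_1\le\mathcal R_t\,e^{-\eta_t(1-\chi_t)/Y_t}+\eta_tY_t^{-3}.$$
Multiplying by $Y_{t+1}=Y_t(1+\eta_t/Y_t)$ gives
$$Y_{t+1}\mathcal R_{t+1}\le Y_t\mathcal R_t\,e^{\eta_t\chi_t/Y_t}+2\eta_tY_t^{-2}.$$
We have $\sum_t\eta_tY_t^{-2}\log Y_t\le C$ by comparison with an integral. Also $Y_t\ge(t+1)\eta_t$, so $\sum_t\eta_t\sigma_t/Y_t\le C\sum_t\eta_t/(t+1)\le C$. Therefore $\mathcal R_t\le CL_\rho/Y_t$ for $t\ge t_*$.

At the first $r\ge t_*$ with $S_r\ge\sqrt{nL_\rho}$, this gives $\psi(n\mathcal R_r)\le n\mathcal R_r\le C\sqrt{nL_\rho}$. By Lemma 5.3, a further increase of $S_t$ by $C\sqrt{nL_\rho}$ brings $\psi(n\mathcal R_t)$ below $\psi(1/2)$. ∎

## 6 Proof Sketch for Theorem 4.5

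We explain the construction here and give the complete proof in Appendix B.

**Step 1. A chain passes an error from frequent to rare examples.** Consider sign descent on the examples $e_j-be_{j+1}$, where $e_j$ are basis vectors and $b=1-2\delta$. Let the multiplicities decrease by a factor slightly above $1/b$ at each step. The logistic loss gives all badly misclassified examples nearly the same weight, so the multiplicities decide the signs of the gradient. Coordinate $j+1$ therefore falls as long as example $j$ is badly misclassified.

If coordinate $j$ falls until time $s$ and then rises, example $j$ is corrected at time $2s/(1+b)$. Each link multiplies the time by about $1+\delta$ and the sample size by about $1+2\delta$. This is the source of the exponent $1/2$.

**Step 2. Coordinates can be reused exponentially often.** Time grows geometrically along the chain. A coordinate thus needs to fall only during a constant number of links before it is used. We replace $e_j$ by the normalized indicator of a set $A_j$, drawn from a family of $e^{\Omega(d)}$ sets with small pairwise intersections.

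We also add two small terms to each example. One pushes the next few sets down, and the other pushes all coordinates up. Then $w_t/S_t$ is close to the separator $\mathbf 1$ outside a small window of sets. This window travels through the family and barely intersects any set it has left behind, so corrected examples stay corrected.

**Step 3. Adam follows this motion.** Lemma 5.1 applies except while the error passes from one example to the next. During these handovers the gradient can cancel, and Lemma 5.2 shows that they are short.

## 7 Conclusion and Future Work

The logistic and exponential losses give Adam the same limiting margin, but the time needed to approach it can differ exponentially. At constant margin, a polynomial delay becomes possible at dimension $\Theta(\log\log n)$. Our results are worst-case and asymptotic, and the constants in the construction are large. We leave open the growth of the best constant $K_d$, which lies between a double and a triple exponential. It would also be interesting to determine the delay for natural random data and for mini-batch Adam.

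## Appendix A: Proofs for Section 5

For both losses, $0<\ell''\le|\ell'|$. Hence $\log|\ell'|$ is $1$-Lipschitz.

### A.1 Proof of Lemma 5.1

For any real sequence $(a_s)_{s\ge0}$, Jensen's inequality and $\beta_1\le\beta_2$ give
$$\Big((1-\beta_1)\sum_s\beta_1^sa_s\Big)^2\le(1-\beta_1)\sum_s\beta_1^sa_s^2\le\alpha^2(1-\beta_2)\sum_s\beta_2^sa_s^2.\tag{A.1}$$
Fix a coordinate, omit it from the notation, and set $g_\tau=0$ for $\tau<0$. Taking $a_s=g_{t-s}$ gives $|u_t|\le\alpha$.

Each margin therefore changes by at most $\alpha\eta_\tau$ at step $\tau$. It follows that $|g_{t-s}-g_t|\le\Delta_{t,s}h_t$, where $\Delta_{t,s}=e^{\alpha(S_t-S_{t-s})}-1$ for $s\le t$ and $\Delta_{t,s}=1$ for $s>t$. Let
$$\tilde\sigma_t=\Big((1-\beta_2)\sum_{s\ge0}\beta_2^s\Delta_{t,s}^2\Big)^{1/2}.$$
The triangle inequality in weighted $\ell_2$ gives $|\sqrt{v_t}-|g_t||\le\tilde\sigma_th_t$. Inequality (A.1) gives $|m_t-g_t|\le\alpha\tilde\sigma_th_t$. Consequently
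$$\big|u_t|g_t|-g_t\big|\le|u_t|\,\big||g_t|-\sqrt{v_t}\big|+|m_t-g_t|\le2\alpha\tilde\sigma_th_t.$$

Sum this over coordinates, using $\sum_kh_t[k]\le\mathcal G_t$. The second-order Taylor remainder of $\mathcal R$ is at most $\alpha^2e^\alpha\eta_t^2\mathcal G_t$. So both inequalities of the lemma hold with $\sigma_t=2\alpha\tilde\sigma_t+\alpha^2e^\alpha\eta_t$.

By monotonicity of the schedule, $\Delta_{t,s}\le e^{\alpha S_s}=e^{o(s)}$. For fixed $s$, $\Delta_{t,s}\to0$ as $t\to\infty$. Dominated convergence gives $\sigma_t\to0$.

For a power schedule, $\eta_{t-s}\le(1+s)\eta_t$ if $s\le t$, and $1\le(1+s)\eta_t$ if $s>t$. Thus $\Delta_{t,s}\le\alpha(1+s)^2e^{\alpha S_s}\eta_t$ for all $s$, and $\sigma_t=O(\eta_t)$. ∎

### A.2 Proof of Lemma 5.2

Fix a coordinate. Define $\tilde v_0=0$ and $\tilde v_{t+1}=\beta_1\tilde v_t+(1-\beta_1)v_t$. Since $|g_t|\le1$, we have $0<(1-\beta_1)v_{t-1}\le\tilde v_t\le1$ for $t\ge1$.

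Substituting $(1-\beta_2)g_\tau^2=v_\tau-\beta_2v_{\tau-1}$ into the first inequality of (A.1) gives $m_t^2\le\alpha^2v_t-(\alpha^2-1)\tilde v_t$. Hence, for $t\ge1$,
$$|u_t|\le\frac{1+u_t^2}2\le1+\frac{\alpha^2-1}2\Big(1-\frac{\tilde v_t}{v_t}\Big)\le1+\frac{\alpha^2-1}{2(1-\beta_1)}\log\frac{\tilde v_{t+1}}{\tilde v_t}.$$
The last step uses $1-1/x\le\log x$ and $(1-\beta_1)\log x\le\log(\beta_1+(1-\beta_1)x)$, with $x=v_t/\tilde v_t$.

Since $\eta_t$ is non-increasing and $\tilde v_t\le1$, summation by parts gives
$$\sum_{\tau=r}^{t-1}\eta_\tau\log(\tilde v_{\tau+1}/\tilde v_\tau)\le\eta_r\log(1/\tilde v_r).$$
This proves the first claim. The second follows by taking $r=1$, because $v_0\ge(1-\beta_2)\rho$. ∎

### A.3 Proof of Lemma 5.3

The function $\psi$ is increasing and concave, and $\psi(\ell(s))=-s$. Each individual loss is at most $n\mathcal R_t$, which gives the first inequality.

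Next, $|\ell'|=1-e^{-\ell}$, and $x\mapsto1-e^{-x}$ is subadditive on $[0,\infty)$. So $n\mathcal G_\tau\ge1-e^{-n\mathcal R_\tau}=1/\psi'(n\mathcal R_\tau)$. For $\tau\ge t_*$, concavity and Lemma 5.1 give
$$\psi(n\mathcal R_{\tau+1})\le\psi(n\mathcal R_\tau)-\psi'(n\mathcal R_\tau)\,n\mathcal G_\tau\,\eta_\tau(\gamma-\sigma_\tau)\le\psi(n\mathcal R_\tau)-\eta_\tau(\gamma-\sigma_\tau).$$
Sum over $\tau$. ∎

### A.4 Proof of Lemma 5.4

We have $\|w_t-w^\circ\|_\infty\le\|w_0-w^\circ\|_\infty+\alpha S_t\le\alpha X_t$ and $p_{t+1}-p_t=-\omega_t(u_t+p_{t+1})$. These give the two norm bounds.

The point $w'=w^\circ+X_tp_{t'}$ is a convex combination of $w^\circ$ and $w_{t'}$. Since $t'<\bar T$, we have $\mathcal R(w^\circ)\le\mathcal R_{t'}$, and so $\mathcal R(w')\le\mathcal R_{t'}$. Convexity gives
$$\mathcal R_t-\mathcal R_{t'}\le\langle g_t,w_t-w'\rangle=X_t\langle-g_t,p_{t'}-p_t\rangle.$$
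Likewise, $\mathcal R_t/2\le\mathcal R_t-\mathcal R(w^\circ)\le X_t\langle g_t,p_t\rangle$. ∎

### A.5 Proof of Lemma 5.5

All norms in this proof are Euclidean. Define
$$c_0=\frac c3,\qquad\theta_k=\Big(\frac{c_{k-1}^2}{32k}\Big)^k,\qquad c_k=\frac{c_{k-1}\theta_k}{24}.$$
Then $\log(1/c_k)\le C_0k^2\log(1/c_{k-1})$, which gives the stated bound on $c_d$.

For a nonempty interval $I\subseteq\{0,\dots,N-1\}$, write $|I|=\sum_{t\in I}\omega_t$ and $\mathcal N_I=\operatorname{conv}\{\nu_t:t\in I\}$. We use two definitions.

- $I$ is *$k$-flat* if $\mathcal N_I$ lies within distance $c_k$ of some affine subspace of dimension $k$.
- $I$ is *$\epsilon$-deep* if there are $s\in I$ and $\phi\in\mathcal N_I$ such that $\langle\phi,p_{t'}-p_s\rangle\ge\epsilon|I|$ whenever $\max I<t'\le N$.

We prove by induction that **every $k$-flat interval is $c_k$-deep**. The full interval is $d$-flat and $\|\phi\|\le1$, so this implies the lemma.

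*Base case.* If $I$ is $0$-flat, its vectors $\nu_t$ are within $2c_0$ of each other. Take $s=\min I$, $r=\max I$ and $\phi=\nu_r$. For $t'>r$,
$$\langle\phi,p_{t'}-p_s\rangle=\sum_{t=s}^{r-1}\langle\phi,p_{t+1}-p_t\rangle+\langle\nu_r,p_{t'}-p_r\rangle\ge(c-2c_0)|I|=c_0|I|.$$

*Splitting into blocks.* Let $k\ge1$ and $\epsilon=c_{k-1}$. Let $I$ be $k$-flat with affine subspace $F$, and let $\pi$ be the orthogonal projection onto $F$.

Starting from the left end of $I$, repeatedly remove the shortest initial interval that is not $(k-1)$-flat. Call the removed intervals *blocks*. The remainder is empty or $(k-1)$-flat. If the remainder has length at least $|I|/2$, then $I$ is $(\epsilon/2)$-deep by induction, and we are done. So assume that the blocks have total length at least $|I|/2$.

A single index is always $(k-1)$-flat. Each block $J$ thus consists of a $(k-1)$-flat interval followed by one index, and both parts are $\epsilon$-deep. The longer part shows that $J$ is $(\epsilon/2)$-deep, with a witness $(s_J,\phi_J)$.

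*Each block has many witnesses.* Put
$$\mathcal W_J=(1-\epsilon/8)\phi_J+(\epsilon/8)\mathcal N_J\subseteq\mathcal N_I.$$
For $t\in J$ and $t'>\max J$, we have $\langle\nu_t,p_{t'}-p_{s_J}\rangle\ge\langle\nu_t,p_t-p_{s_J}\rangle\ge-|J|$. Therefore
$$\langle\phi,p_{t'}-p_{s_J}\rangle\ge\frac\epsilon4|J|\qquad(\phi\in\mathcal W_J,\ t'>\max J).\tag{A.2}$$

Since $J$ is not $(k-1)$-flat and $c_k\le\epsilon/2$, the set $\pi\mathcal N_J$ does not lie within $\epsilon/2$ of any affine subspace of dimension below $k$. We can therefore pick $k+1$ of its points, each after the first at distance more than $\epsilon/2$ from the affine hull of the previous ones. They span a simplex of $k$-volume at least $(\epsilon/2)^k/k!$. Hence $\pi\mathcal W_J$ has $k$-volume at least $(\epsilon^2/16)^k/k!$.

*Many blocks nearly share a witness.* All the sets $\pi\mathcal W_J$ lie in the projection of the unit ball, which has $k$-volume at most $2^k$. Each occupies at least a $\theta_k$ fraction of it. By averaging, there are blocks $J_1<\dots<J_r$, of total length at least $\theta_k|I|/2$, whose sets $\pi\mathcal W_{J_i}$ share a point.

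Choose $\phi_i\in\mathcal W_{J_i}$ projecting to that point. Each $\phi_i$ is within $c_k$ of $F$, so $\|\phi_i-\phi_r\|\le2c_k$. Write $s_i=s_{J_i}$. For $t'>\max I$, inequality (A.2) gives
$$\begin{aligned}\langle\phi_r,p_{t'}-p_{s_1}\rangle&=\sum_{i<r}\langle\phi_r,p_{s_{i+1}}-p_{s_i}\rangle+\langle\phi_r,p_{t'}-p_{s_r}\rangle\\&\ge\frac\epsilon4\sum_{i\le r}|J_i|-2c_k|I|\ \ge\ \Big(\frac{\epsilon\theta_k}8-2c_k\Big)|I|=c_k|I|.\end{aligned}$$
Thus $I$ is $c_k$-deep. ∎

## Appendix B: Complete Proofs for Theorem 4.5 and Corollary 4.7

### B.1 The data set

**Constants.** For $\delta\in(0,1/10]$, let
$$b=1-2\delta,\qquad\Lambda=\frac{1+2\delta^2}b\in(1,2),\qquad\lambda=\frac1{1-\delta+2\delta^2}>1.$$
As $\delta\to0$, $\log\lambda/\log\Lambda\to1/2$. Fix $\delta$ such that $(1-\delta)\log\lambda/\log\Lambda>1/2-\varepsilon$, and put $\gamma_\varepsilon=\delta/2$.

Choose an integer $W\ge2$ so large that, with $\xi=\delta^2/(4\alpha W)$,
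$$\xi\Lambda^W\ge2,\qquad\lambda^{-W}\le\delta^2/(8\alpha).\tag{B.1}$$
Then choose an integer $V\ge4W$ so large that, with $Q=\lceil32\alpha V/\delta^2\rceil$, $\zeta=\delta^2/(2\alpha Q)$ and $\kappa=\zeta/8$,
$$\zeta\le\delta^3\xi/8,\qquad\Lambda^{2W-V}\le\delta\kappa/16.\tag{B.2}$$
This is possible because $\zeta$ and $\kappa$ are of order $1/V$.

From now on, constants may depend on $\varepsilon,\beta_1,\beta_2$ and the schedule, but not on $n$ or $d$. We take $n$ and $d$ large. We may assume $d\le n$, since replacing a larger $d$ by $n$ does not change the minimum in the theorem. Let
$$M=\lfloor d/Q\rfloor,\qquad J=\min\Big\{\lfloor e^{M/Q^2}\rfloor-4W-1,\ \Big\lfloor\frac{(1-\delta)\log n}{\log\Lambda}\Big\rfloor\Big\},\qquad N=J+2W.$$

**Sets.** Index the coordinates by $[M]\times[Q]$. By Hoeffding's inequality, two independent uniform functions $[M]\to[Q]$ agree at more than $2M/Q$ points with probability at most $e^{-2M/Q^2}$. Taking their graphs and a union bound, we obtain sets $A_0,\dots,A_{N+2W}$ of size $M$ with pairwise intersections of size at most $2M/Q$. Sets with other indices are empty. Define
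$$B_l=A_l\setminus\bigcup_{0<|l'-l|\le V}A_{l'},\qquad U_j=\bigcup_{j<l\le j+V}A_l.$$
By the choice of $Q$,
$$|A_l\setminus B_l|\le\frac{\delta^2M}{8\alpha},\qquad|A_i\cap U_j|\le\frac{\delta^2M}{8\alpha}\quad(i\le j).\tag{B.3}$$

**Examples.** All labels are $+1$. In B.1–B.3, subscripts on $z$ refer to the following list, which is repeated to form the data set:
$$z_j=\frac1{2M}\Big(\mathbf 1_{A_j}-b\,\mathbf 1_{A_{j+1}}-\xi\sum_{l=j+2}^{j+2W}\mathbf 1_{A_l}+\zeta\mathbf 1\Big),\qquad0\le j\le N.$$
Example $z_j$ has multiplicity $\mu_j$. Set $\mu_N=1$, $\mu_j=\lceil\Lambda\mu_{j+1}\rceil$ for $1\le j<N$, and $\mu_0=n-\sum_{j\ge1}\mu_j$. Then $\Lambda\mu_{j+1}\le\mu_j\le2\mu_{j+1}$ for $1\le j<N$. Also $\sum_{j\ge1}\mu_j=O(\Lambda^N)=O(n^{1-\delta})$. Since $1/\Lambda\le1-2\delta$, condition (B.2) gives
$$\sum_{i>j}\mu_i\le\frac{\mu_{j+1}}{2\delta},\qquad\sum_{i>j+V-2W}\mu_i\le\frac{\kappa\mu_{j+1}}{32}.\tag{B.4}$$

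**A margin estimate.** Let $\operatorname{av}_l(w)$ be the average of $w$ over $A_l$. The terms with $\xi$ and $\zeta$ contribute at most $\delta^2/\alpha$ to the $\ell_1$-norm of $2z_j$. Moreover, $(1-\delta^2)-b(1+\delta^2)-\delta^2\ge\delta$. So for $s,E\ge0$,
$$\|w\|_\infty\le\alpha s,\quad\operatorname{av}_j(w)\ge(1-\delta^2)s,\quad\operatorname{av}_{j+1}(w)\le(1+\delta^2)s+E\quad\Longrightarrow\quad2\langle w,z_j\rangle\ge\delta s-E.\tag{B.5}$$

**The assumptions.** We have $\|z_j\|_1\le(1+b+\delta^2)/2\le1$ and $|2Mz_j[k]|\le2$. Applying (B.5) to $w=\mathbf 1$ gives $\gamma\ge\delta/2$.

The entry $2Mz_0[k]$ is at least $\zeta$ on $A_0$. Elsewhere it either equals $\zeta$ or is at most $\zeta-\xi\le-\zeta$. Since $\mu_0=n-o(n)$, we get $|g_0[k]|\ge\zeta/(8M)$ for all $k$. This proves the first assertion of the theorem.

### B.2 The trajectory

Call $f_j(t)=\mu_j|\ell'(\langle w_t,z_j\rangle)|$ the *force* of $z_j$. Then
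$$-2Mn\,g_t[k]=\sum_jf_j(t)\cdot2Mz_j[k],\qquad2Mn\,h_t[k]=\sum_jf_j(t)\cdot|2Mz_j[k]|.\tag{B.6}$$
Say that $z_j$ is *active* if $f_j\ge H_j\mu_{j+1}$, where $H_0=2/\xi$ and $H_j=(1+\delta^2)/b$ for $1\le j<N$. With $K=\log(1+\delta^{-2})$, the choice of $\Lambda$ ensures that
$$\langle w_t,z_j\rangle\le-K\quad\Longrightarrow\quad z_j\text{ is active at time }t.\tag{B.7}$$
For $j=0$ more is true. The example $z_0$ is active at time $0$, and it can be inactive only if its margin is at least $\delta\log n-O(1)$.

Set $r_0=0$. Let $r_j'$ be the first $t\ge r_j$ at which $z_j$ is inactive. Let $r_{j+1}$ be the first $t\ge r'_j$ with $f_j(t)\le\kappa\mu_{j+2}/2$. These times are finite by Lemma 5.3. We call $[r_j,r_j')$ *stage $j$* and $[r_j',r_{j+1})$ *handover $j$*. Write $F_j(t)=\sum_{i<j}f_i(t)$.

**Lemma B.1.** *There is a constant $t_0$ such that the following hold for all large $n$ and all $0\le j\le J$.*

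*(i) $F_j(t)\le\kappa\mu_{j+1}$ for $r_j\le t\le r_j'$.*

*(ii) In stage $j$, $u_t[k]$ is within $4\sigma_t/\delta^2$ of $+1$ for $k\in B_{j+1}\cup\dots\cup B_{j+2W}$. It is within $4\sigma_t/\delta^2$ of $-1$ for $k\notin U_j$.*

*(iii) If $r_j\le t\le r_j'$ and $t\ge t_0$, then $\langle w_t,z_i\rangle\le-\delta S_t/2$ for $j<i<j+W$.*

*(iv) $S_{r_0'}\ge\frac\delta{2\alpha}\log n$ and $S_{r_j'}\ge\lambda S_{r_j}$.*

*(v) $S_{r_{j+1}}-S_{r_j'}\le C(1+\eta_{r_0'}\log n)=o(\log n)$.*

*Proof.* The first bound in (iv) follows from the remark on $z_0$ and $\|w_t\|_\infty\le\alpha S_t$. In particular, $r_0'\to\infty$ as $n\to\infty$. So $\eta_t$, $\sigma_t$ and $S_t^{-1}\sum_{\tau<t}\eta_\tau\sigma_\tau$ are uniformly $o(1)$ for $t\ge r_0'$.

We use induction on $j$. Assume the lemma for earlier indices, and assume (i) at $t=r_j$. The latter is trivial for $j=0$, and we establish it for $j+1$ at the end of the proof. Within stage $j$ we use induction on $t$. So fix $t\in[r_j,r_j']$, and assume that (ii) holds before time $t$.

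*Proof of (i).* Let $i<j$ and $r_j\le\tau<t$. By (ii) and (B.3), the averages of $-u_\tau$ over $A_i$ and $A_{i+1}$ are within $4\sigma_\tau/\delta^2+\delta^2/4\le\delta^2$ of $1$. Then (B.5) gives
$$\langle w_{\tau+1}-w_\tau,z_i\rangle\ge\delta\eta_\tau/2.\tag{B.8}$$
Thus $F_j$ does not increase, and (i) holds at time $t$.

*Proof of (iii).* Let $j<l\le j+W$ and $k\in B_l$. Put $j_0=\max\{0,j-W\}$. By (ii), coordinate $k$ has been falling in all stages $j_0,\dots,j$. The deviation $|w_t[k]+S_t|$ has three sources.

- The steps before $r_{j_0}$ contribute at most $2\alpha S_{r_{j_0}}\le2\alpha\lambda^{-W}S_t\le\delta^2S_t/4$.
- The later handovers number at most $W$ and contribute $o(\log n)$. There are none if $j=0$.
- The stages contribute at most $4\delta^{-2}\sum_{\tau<t}\eta_\tau\sigma_\tau$.

For $t\ge t_0$, with $t_0$ and $n$ large, the last two contributions total at most $\delta^2S_t/4$. By (B.3), the coordinates in $A_l\setminus B_l$ add at most $\delta^2S_t/4$ to the deviation of the average. Hence
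$$|\operatorname{av}_l(w_t)+S_t|\le\delta^2S_t\qquad(j<l\le j+W).\tag{B.9}$$
Applying (B.5) to $-w_t$ gives (iii).

If $j\ge1$, the coordinates in $B_j$ fall in stages $j_0,\dots,j-1$. They rise in stage $j$, because $B_j\cap U_j=\emptyset$. The same accounting gives
$$|\operatorname{av}_j(w_t)-(S_t-2S_{r_j})|\le\delta^2S_t.\tag{B.10}$$

*Proof of (ii).* Suppose $t<r_j'$. Then $z_j$ is active, so $f_j\ge\mu_{j+1}$. Call the examples with $j\le i\le j+V-2W$ *near*. By (B.4), their total force is at most $f_j/\delta$. By (i) and (B.4), all other examples together contribute at most $4\kappa\mu_{j+1}\le\zeta f_j/2$ in absolute value to each sum in (B.6).

Near examples involve only the sets $A_j,\dots,A_{j+V}$. So if $k\notin U_j$, all their entries at $k$ are positive, and they contribute at least $\zeta f_j$ to (B.6). It follows that $g_t[k]<0$ and $h_t[k]\le3|g_t[k]|$. Lemma 5.1 gives the claim for these $k$.

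Now let $k\in B_l$ with $j<l\le j+2W$. Among $A_j,\dots,A_{j+V}$, only $A_l$ contains $k$. The near examples push this coordinate up by at most $\mu_l+\zeta f_j/\delta$. They push it down by
$$P=bf_{l-1}+\xi\sum_{i=j}^{l-2}f_i\ge\xi f_j.$$
We claim that $P\ge(1+\delta^2)\mu_l$. There are three cases.

- If $j=0$, then $P\ge\xi H_0\mu_1\ge2\mu_l$.
- If $j\ge1$ and $l>j+W$, then $P\ge\xi\mu_{j+1}\ge\xi\Lambda^W\mu_l\ge2\mu_l$.
- If $j\ge1$ and $l\le j+W$, then $z_{l-1}$ is active, either because $l-1=j$ or by (iii) and (B.7). So $P\ge bH_{l-1}\mu_l=(1+\delta^2)\mu_l$.

By (B.2), all terms in (B.6) other than $P$ therefore have total absolute value at most
$$\frac P{1+\delta^2}+\frac{2\zeta f_j}\delta\le\Big(\frac1{1+\delta^2}+\frac{\delta^2}4\Big)P\le\Big(1-\frac{\delta^2}2\Big)P.$$
Since $P\ge1$, we obtain
$$g_t[k]\ge\frac{\delta^2P}{4Mn}\ge\frac{\delta^2}{4n^2},\qquad h_t[k]\le\frac4{\delta^2}\,g_t[k].\tag{B.11}$$
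Lemma 5.1 gives (ii). This closes the induction on $t$.

*Proof of (iv).* Let $j\ge1$ and $t=r_j'$. Since $z_j$ is inactive, (B.7), (B.9) and (B.10) give
$$-2K<2\langle w_t,z_j\rangle\le(1+b+3\delta^2)S_t-2S_{r_j}.$$
For large $n$ we have $2K\le\delta^2S_t$, so $S_t\ge\lambda S_{r_j}$. In particular, every stage is nonempty.

*Proof of (v).* Put $r=r_j'$. At time $r_j$, every example $z_i$ with $i<j$ has $|\ell'|\le\kappa\le1/2$, by (i). For such an example, $|\ell'(s)|$ and $e^{-s}$ differ by a factor of at most two. By (B.8) and (iv), its margin gains $\Omega(\log n)$ during stage $j$. Hence $F_j(r)\le n^{-c'}\mu_{j+1}$ for a constant $c'>0$. Since $\log|\ell'|$ is $1$-Lipschitz,
$$F_j(t)\le n^{-c'/2}\mu_{j+1}\qquad\text{whenever }\ 0\le S_t-S_r\le\frac{c'}{2\alpha}\log n.\tag{B.12}$$

Take $t<r_{j+1}$ in this range, and put $s=S_t-S_r$. On $[r,t]$ we have $f_j>\kappa\mu_{j+1}/4$. By (B.4) and (B.12), the examples that are not near contribute at most $f_j/2$ to (B.6). On $B_j$, the near examples have positive entries and contribute at least $f_j$. Lemma 5.1 and (B.3) give
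$$\operatorname{av}_j(w_t-w_r)\ge(1-\delta^2)s.$$
On $B_{j+1}$, inequality (B.11) at time $r-1$ gives $\log(1/v_{r-1}[k])\le C\log n$. Lemma 5.2 and (B.3) then give
$$\operatorname{av}_{j+1}(w_t-w_r)\le(1+\delta^2)s+C\eta_r\log n.$$
By (B.5), $2\langle w_t-w_r,z_j\rangle\ge\delta s-C\eta_r\log n$.

On the other hand, $\langle w_r,z_j\rangle>-K$ by (B.7). Therefore
$$e^{\langle w_t-w_r,z_j\rangle}\le(1+e^K)\frac{f_j(r)}{f_j(t)}\le(1+e^K)\frac{4H_j}\kappa=O(1).$$
Combining the two bounds gives $s\le C(1+\eta_r\log n)=o(\log n)$.

Each step increases $s$ by at most one. So for large $n$, the whole handover, including its endpoint, stays in the range of (B.12). This proves (v). Finally,
$$F_{j+1}(r_{j+1})\le n^{-c'/2}\mu_{j+1}+\kappa\mu_{j+2}/2\le\kappa\mu_{j+2},$$
which is (i) at the start of the next stage. ∎

### B.3 Proof of Theorem 4.5

Let $t_0\le t\le r_J$. If $t\in[r_j,r_j']$, Lemma B.1(iii) gives $\langle w_t,z_{j+1}\rangle\le-\delta S_t/2$. During the following handover, this margin and $S_t$ both change by $o(\log n)=o(S_t)$. In either case,
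$$\min_i\langle w_t,z_i\rangle\le-\delta S_t/4=-\gamma_\varepsilon S_t/2.$$

By Lemma B.1(iv), $S_{r_J}\ge\lambda^{J-1}\frac\delta{2\alpha}\log n$. If $J$ equals the first term in its definition, this is at least $\exp(e^{cd})\log n$ for small $c$ and large $d$. If $J$ equals the second term, it is at least $n^{1/2-\varepsilon}$ for large $n$, by the choice of $\delta$. ∎

### B.4 Proof of Corollary 4.7

For $t\ge\bar T$, Lemma 5.3 bounds the unnormalized margin below by
$$\gamma(S_t-S_{\bar T})-C\sum_{\tau<t}\eta_\tau^2.$$
If this quantity is nonnegative, divide it by the bound $\|w_t\|_\infty\le S_t+CL_\rho$ and use $S_{\bar T}\le\Phi$. This gives the claim.

If the quantity is negative, or if $t<\bar T$, then $S_t\le\Phi+C\sum_{\tau<t}\eta_\tau^2$. The claim then holds because its left side is at most $2$. ∎
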